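# Energy Limits of Cooperative Lane Changes into a Saturated Lane: Sharp Exponents for Every Number of Cooperating Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much energy can be saved by enlarging the group of Connected and Automated Vehicles (CAVs) that cooperate in a lane change. The target lane carries a platoon at the speed limit and at the minimum safe distance, and it must return to that state. A gap must open within $T$ headway times. Behind the gap, $m$ optimally placed vehicles cooperate and the others keep exactly the safe distance. For an infinite platoon and large $T$, we prove that the least total squared acceleration has order $T^{-\gamma_m}$, uniformly in $m$, where
$$\gamma_m=\frac{2}{1+3^{1-m}}=1,\ \frac32,\ \frac95,\ \frac{27}{14},\ \dots$$
We also find the asymptotic constants. In normalized units, the usual three-vehicle cooperation costs exactly $1/T$ and full cooperation costs asymptotically $6/T^2$. The latter value is reached if and only if $m-\log_3\ln T\to\infty$. The order of the optimum is determined for finite platoons as well. Up to constants, the lower bounds persist for all followers, linear or not, with a bounded $L^2$ gain from acceleration to spacing error.

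## I. Introduction

Communication allows a CAV to request a gap in the next lane instead of waiting for one. Chen, Cassandras and Tahmasbi-Sarvestani [1] posed this maneuver as an optimal control problem for three vehicles: the lane changer, its future leader and its future follower. They obtained explicit controls, and a lateral phase was added in [2]. In their solution, moving the follower back by a fixed distance in time $T$ costs energy of order $T^{-3}$. In dense traffic, however, the vehicles behind that follower must brake too.

This effect motivates [3], where the cooperating pair is selected among nearby vehicles using a disruption metric evaluated on the cooperating triplet, and [4], where a neighbor is human-driven. Shi et al. [5] consider a whole chain and find the least peak displacement of each member when a newcomer is admitted, with constant separations and every member controlled. Related questions arise in traffic smoothing. Jam-absorption driving slows an upstream vehicle before a wave reaches it [6], [7]. On a ring road, [8] studies the placement of automated vehicles under an $\mathcal H_2$ criterion, and [9] optimizes time gaps under a stability constraint. To our knowledge, no previous work determines the least energy of a lane change for the whole lane as a function of the number of cooperating vehicles.

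We answer this question for a saturated lane, using the dynamics, energy measure and speed-dependent safe distance of [1]. Let $m$ count the cooperating vehicles behind the gap, so that $m=1$ in [1]–[3]. Suppose that the platoon is infinite, the other vehicles keep exactly the safe distance, the lane closes up afterwards, and $T$ is large. Then, in normalized units:

- For $m=1$, the optimum is exactly $1/T$. Recruiting any number of the first $o(T)$ followers improves it only by a factor $1+o(1)$.
- With $m$ freely placed vehicles, $m$ fixed, the optimum is $(c_m+o(1))T^{-\gamma_m}$ with $c_m$ explicit. A single extra vehicle, about $\sqrt{T^3/12}$ places back, gives $(4\sqrt3+o(1))\,T^{-3/2}$.
- No amount of cooperation gives less than $(6-o(1))/T^2$. Slightly more than $\log_3\ln T$ vehicles are necessary and sufficient to reach this value.

The mechanism is as follows. A braking wave moves back one vehicle per headway time, so vehicle $k$ has time about $L=T+k$ to yield. If it is informed at the start, it can yield at cost $12/L^3$. The uninformed vehicles behind it pay about the same until the wave has spread out, which takes about $L^2$ vehicles. Each cooperating vehicle therefore lowers the cost for a long stretch of the platoon. The main task is to prove that no other use of these vehicles does better.

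The exact following law and its gamma-shaped response go back to Pipes [10], and the time shift in Lemma 3 is that of Newell's model [11]. The recursion for the best locations resembles the one that yields $\log\log$ many batches in bandit problems [12].

Section II states the problem, Section III proves the bounds, Section IV evaluates them, and Section V lists open questions.

## II. Problem Formulation

Vehicle $C$ is to enter the left lane behind a vehicle $P$. The vehicles behind $P$ are numbered $k=1,\dots,N$, where $N\le\infty$. (Our $P$ and $1$ are vehicles $1$ and $2$ of [1].) All vehicles obey
$$\dot x=v,\quad \dot v=u,\quad u_{\min}\le u\le u_{\max},\quad v_{\min}\le v\le V. \tag{1}$$
A vehicle at speed $v$ needs a distance $\phi v+\delta$ to its predecessor. Put $D=\phi V+\delta$. The lane is *saturated*: initially $x_P=0$, $x_k=-kD$, and all these vehicles have speed $V$.

At time $t_f$, vehicle $C$ enters at speed $V$ and at a safe distance behind $P$. By the speed limit, the predecessor of vehicle 1 has position at most $Vt$ before $t_f$ and at most $Vt-D$ from then on. Equality holds at no cost if $P$ and $C$ cruise, with $C$ starting abreast of vehicle 1. We adopt this most favorable case, so our lower bounds hold for every initial state of $C$ and any traffic in the right lane.

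We assume throughout that
$$T:=\frac{t_f}{\phi}\ge1,\qquad \frac{3D}{2t_f}\le\min\{V-v_{\min},\ \phi u_{\max},\ -\phi u_{\min}\}. \tag{2}$$
The second condition is needed only for the upper bounds.

**Normalization.** Measure time in units of $\phi$ and define the *lag*
$$y_k(t)=\frac{V\phi t-kD-x_k(\phi t)}{D}.$$
We extend $y_k$ by zero to $t<0$, so that $\dot y_k$ is locally absolutely continuous on $\mathbb R$. The predecessor of vehicle 1 has lag $y_0=\mathbf 1_{[T,\infty)}$. The distance that vehicle $k$ keeps in excess of the safe distance, divided by $D$, is
$$e_k=w_k-y_{k-1},\qquad\text{where } w_k:=y_k+\dot y_k .$$
Write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$, and set
$$a_k=\|\ddot y_k\|,\qquad E=\sum_{k=1}^N a_k^2 .$$
The physical energy $\sum_k\int\frac12u_k^2$ equals $D^2E/(2\phi^3)$. Only maneuvers with $E<\infty$ need be considered.

**Admissible maneuvers.** Let $S\ni1$ be the set of cooperating vehicles. A maneuver is *admissible* for $S$ if:

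- **(a)** $e_k\ge0$ for $k\in S$;
- **(b)** $e_k=0$ for $k\notin S$;
- **(c)** the limits in (1) hold, and $y_k(t)\to1$ as $t\to\infty$ for every $k$.

Condition (c) says that the lane closes up again. It implies $\dot y_k\ge0$ and $0\le y_k\le1$. Let $E_m(T)$ be the infimum of $E$ over all $S$ with $|S|\le m$ and all maneuvers admissible for $S$. The value $m=\infty$ allows full cooperation.

**Other followers.** To show that the lower bounds are not artifacts of (b) and (c), we also consider a larger class. A *$K$-maneuver* need only satisfy (a) and
$$\|e_k\|\le K(a_{k-1}+a_k)\qquad(k\notin S). \tag{3}$$
Admissible maneuvers are $0$-maneuvers. We write $\kappa=2K+\frac12$.

For example, (3) covers the cruise control laws
$$\ddot y_k=-g(e_k)-\beta(\dot y_k-\dot y_{k-1}),\qquad \beta\ge0,\quad e\,g(e)\ge\alpha e^2,\quad\alpha>0 .$$
Such a law gives $g(e_k)+\beta\dot e_k=(\beta-1)\ddot y_k$. Multiplying by $e_k$ and integrating yields (3) with $K=|\beta-1|/\alpha$. Different vehicles may use different laws, provided that they share a bound $K$.

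**Blocks.** List $S$ as $1=k_1<k_2<\cdots$. *Block $j$* consists of vehicle $k_j$ and the non-cooperating vehicles that follow it before the next member of $S$. It has $n_j\le\infty$ vehicles and total energy $B_j$, so $E=\sum_jB_j$. Put
$$L_1=T,\qquad L_{j+1}=L_j+n_j .$$
Thus $L_j=T+k_j-1$ for every block.

## III. Optimal Control Solution

### A. Cooperation Limited to Three Vehicles

Let $h(t)=e^{-t}\mathbf 1_{t\ge0}$. Then $y_k=h*w_k$, so a maneuver satisfying (b) is determined by the functions $w_k$ with $k\in S$.

Suppose that each of these functions vanishes for $t\le0$, tends to 1, and has slope in $[0,\frac{3}{2T}]$. Convolution with $h$ preserves these properties, and $\ddot y_k=\dot w_k-\dot y_k$. Hence
$$0\le\dot y_k\le\tfrac{3}{2T},\qquad|\ddot y_k|\le\tfrac3{2T}\qquad\text{for all }k,$$
and (c) follows from (2). Every maneuver constructed below is of this kind, so only (a) will need checking.

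**Lemma 1:** In an admissible maneuver, with $w=w_{k_j}$,
$$B_j=\frac1{2\pi}\int_{\mathbb R}\Big(1-(1+\omega^2)^{-n_j}\Big)\,|\widehat{\dot w}(\omega)|^2\,d\omega . \tag{4}$$
In particular $B_j\le\|\dot w\|^2$, with equality if $n_j=\infty$. If $\dot w\in H^1(\mathbb R)$, then also $B_j\le n_j\|\ddot w\|^2$.

*Proof:* The function $\dot y_{k_j}$ is bounded and integrable, so $\dot w=\dot y_{k_j}+\ddot y_{k_j}\in L^2$. The $r$th vehicle of the block has lag $h^{*r}*w$. Its acceleration has Fourier transform $i\omega(1+i\omega)^{-r}\widehat{\dot w}$. Now use Plancherel's theorem and
$$\sum_{r=1}^n\frac{\omega^2}{(1+\omega^2)^r}=1-(1+\omega^2)^{-n}\le\min\{1,n\omega^2\}.\qquad\blacksquare$$

**Theorem 1:** For every $N$,
$$E_1(T)\ge\Big(T+\frac{T^2}{\sqrt N}+\frac{T^3}{3N}\Big)^{-1}.$$
For $N=\infty$ we have $E_1(T)=1/T$, attained by $w_1(t)=\min\{t/T,1\}$ for $t\ge0$.

*Proof:* We have $w_1(0)=0$ and $w_1(T)\ge1$. If $N=\infty$, Lemma 1 and the Cauchy–Schwarz inequality give $E=\|\dot w_1\|^2\ge1/T$. The stated ramp satisfies (a) and gives equality.

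For finite $N$, let $\Psi(t)=Te^{t/\sqrt N}$ for $t\le0$ and $\Psi(t)=(T-t)_+$ for $t\ge0$. Then
$$1\le w_1(T)=-\int\dot w_1\dot\Psi .$$
The weight in (4) is at least $N\omega^2/(1+N\omega^2)$. Applying the Cauchy–Schwarz inequality in the frequency domain gives
$$1\le E\,\Big(\|\dot\Psi\|^2+\frac{\|\Psi\|^2}{N}\Big)=E\,\Big(T+\frac{T^2}{\sqrt N}+\frac{T^3}{3N}\Big).\qquad\blacksquare$$

### B. An Arbitrary Set of Cooperating Vehicles

Let $p(s)=3s^2-2s^3$ on $[0,1]$, with $p=0$ to the left and $p=1$ to the right. This is the classical minimum-energy transfer between two states of rest. The function $p_L(t)=p(t/L)$ has slope at most $3/(2L)$ and satisfies
$$\|\ddot p_L\|^2=\frac{12}{L^3},\qquad\|\dot p_L\|^2=\frac{6}{5L}.$$
The next lemma shows that this transfer may be stretched by one time unit per vehicle without loss of safety.

**Lemma 2:** The choice $w_{k_j}=p_{L_j}$ for all $j$ is admissible for $S$, and it gives
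$$B_j\le\min\Big\{\frac{12n_j}{L_j^3},\ \frac{6}{5L_j}\Big\}.$$

*Proof:* We first show that
$$p_L\le p_{L+1}+\dot p_{L+1}\qquad(L\ge1). \tag{5}$$
Put $s=t/(L+1)$ and $r=t/L$. Both sides of (5) agree outside $[0,L+1]$.

For $0\le t\le L$ we have $r-s=r/(L+1)$, so it suffices to show $r\max_{[s,r]}p'\le p'(s)$. If $s\ge\frac12$, this holds because $r\le1$ and $p'$ decreases on $[s,r]$. If $s<\frac12$, then $r\le2s$ and $p'\le\frac32$, so the left side is at most $3s\le6s(1-s)=p'(s)$.

For $L\le t\le L+1$ we have $s\ge\frac12$ and $1-s\le1/(L+1)$. Concavity gives $1\le p(s)+(1-s)p'(s)$, which completes the proof of (5).

Convolving (5) with $h$ gives $h*p_L\le p_{L+1}$. By induction on $k$, we obtain $w_k\le p_{T+k-1}$ and $y_k\le p_{T+k}$. Thus $y_{k_j-1}\le p_{L_j}=w_{k_j}$ for $j\ge2$. Since also $y_0\le p_T$, condition (a) holds. The energy bound follows from Lemma 1. $\blacksquare$

When every vehicle cooperates, Lemma 2 and the convexity of $x^{-3}$ give
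$$E_\infty(T)\le12\sum_{k\ge0}(T+k)^{-3}\le\frac{6}{(T-\frac12)^2}. \tag{6}$$

We turn to the lower bound. It must allow cooperating vehicles to overshoot, oscillate or leave large gaps, so we estimate each block against a test function.

**Lemma 3:** Consider a $K$-maneuver. Put $z_k(\tau)=y_k(\tau+k)$ and $\Lambda_j=L_j+1=T+k_j$.

*(i)* For every $k$,
$$\|(1-z_k)_+\|_{L^2(T,\infty)}\le\kappa\sqrt{kE}.$$

*(ii)* Let $\psi\in H^2(\mathbb R)$ have compact support and satisfy $\psi'=-1$ on $[0,1]$. Assume that either $\psi''\ge0$ on $(1,\infty)$ or $y_{k_j}\le1$. Then, for every integer $1\le n\le n_j$,
$$B_j\ge\frac{n}{\Lambda_j^3}\left(\frac{\big(1-\kappa\|\psi''\|\sqrt E\big)_+}{\|\psi\|+\kappa\|\psi''\|\,n/\Lambda_j^2}\right)^2. \tag{7}$$

*Proof:* Taylor's formula gives $y_k(t+1)=w_k(t)+r_k(t)$, where
$$r_k(t)=\int_0^1(1-s)\,\ddot y_k(t+s)\,ds,\qquad\|r_k\|\le\frac{a_k}2 .$$
Consequently,
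$$z_k(\tau)-z_{k-1}(\tau)=(e_k+r_k)(\tau+k-1). \tag{8}$$
Sum (8) over vehicles $1,\dots,k$, recalling that $z_0=1$ on $[T,\infty)$. The terms $e_i$ with $i\in S$ are nonnegative. By (3), the norms of all the remaining terms add up to at most $\kappa\sum_{i\le k}a_i\le\kappa\sqrt{kE}$. This proves (i).

For (ii), write $\Lambda=\Lambda_j$ and define
$$\ell(z)=\frac1\Lambda\int\psi''\Big(\frac{\tau+k_j}{\Lambda}\Big)z(\tau)\,d\tau .$$
The Cauchy–Schwarz inequality, applied directly and then after two integrations by parts, gives
$$|\ell(z)|\le\Lambda^{-1/2}\|\psi''\|\,\|z\|,\qquad|\ell(z)|\le\Lambda^{3/2}\|\psi\|\,\|\ddot z\|. \tag{9}$$

The function $z_{k_j}$ vanishes for $\tau\le-k_j$. The kernel of $\ell$ vanishes on $(-k_j,T)$, and its integral over $(T,\infty)$ is $-\psi'(1)=1$. Under either hypothesis of (ii), it follows from (i) that
$$\ell(z_{k_j})\ge1-\frac1\Lambda\int_T^\infty\Big|\psi''\Big(\frac{\tau+k_j}{\Lambda}\Big)\Big|\,(1-z_{k_j})_+\,d\tau\ \ge\ 1-\kappa\|\psi''\|\sqrt E . \tag{10}$$

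Let $Q$ be the sum of $a_k$ over the first $n$ vehicles of the block, so that $Q\le\sqrt{nB_j}$. For each of these vehicles, (8) and (3) give $\|z_k-z_{k_j}\|\le\kappa Q$. Hence, by (9),
$$\ell(z_{k_j})\le\Lambda^{3/2}\|\psi\|\,a_k+\kappa\Lambda^{-1/2}\|\psi''\|\,Q .$$
Averaging over the $n$ vehicles yields
$$\ell(z_{k_j})\le\sqrt{\frac{B_j\Lambda^3}{n}}\ \Big(\|\psi\|+\kappa\|\psi''\|\frac n{\Lambda^2}\Big).$$
Together with (10), this is (7). $\blacksquare$

We can now evaluate any cooperating set up to a constant factor. Define
$$\Phi(S)=\sum_j\min\Big\{\frac{n_j}{L_j^3},\ \frac1{L_j}\Big\}.$$

**Theorem 2:** For every $N$ and $S$, some admissible maneuver has $E\le12\,\Phi(S)$, and every $K$-maneuver has $E\ge2^{-11}\kappa^{-2}\,\Phi(S)$.

*Proof:* The upper bound is Lemma 2. For the lower bound, take
$$\psi(s)=\begin{cases}(s+2)^2,&-2\le s\le-1,\\ \frac32-s-\frac32s^2,&-1\le s\le0,\\ \frac32-s,&0\le s\le1,\\ \frac12(2-s)^2,&1\le s\le2,\end{cases}$$
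and $\psi=0$ elsewhere. This function is $C^1$ and convex on $(1,\infty)$, with $\|\psi\|^2=\frac{217}{60}<4$ and $\|\psi''\|^2=14<16$.

Suppose first that $E\le(8\kappa)^{-2}$. Apply (7) with $n=\min\{n_j,\lceil L_j^2\rceil\}\le\Lambda_j^2$. The numerator in (7) is at least $\frac12$, and the denominator is at most $2+4\kappa\le8\kappa$. Since $\Lambda_j\le2L_j$, we get
$$B_j\ge2^{-11}\kappa^{-2}\,\frac{\min\{n_j,L_j^2\}}{L_j^3}.$$
Summing over $j$ gives the claim.

If $E>(8\kappa)^{-2}$, it suffices to show $\Phi\le4$. Consider the blocks with $L_j\in[2^iT,2^{i+1}T)$. The last of them contributes at most $(2^iT)^{-1}$. The others contain at most $2^iT$ vehicles in total and contribute at most $(2^iT)^{-2}$. The sum over $i\ge0$ is less than 4. $\blacksquare$

### C. Optimal Placement of $m$ Cooperating Vehicles

If $N\le T$, then $\Phi(S)$ lies between $N/(8T^3)$ and $N/T^3$ for every $S$. Additional cooperation then gains at most a constant factor. For longer platoons, define
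$$\rho_m(T)=\min\Big\{T^{2/(3^{m-1}+1)},\ \big(1+N/T\big)^{2/(3^m-1)}\Big\},\qquad\rho_\infty=1 .$$
When $N=\infty$, we have $\rho_m/T^2=T^{-\gamma_m}$.

**Theorem 3:** Let $T\le N\le\infty$ and $1\le m\le\infty$. Then
$$2^{-11}\,\frac{\rho_m}{T^2}\ \le\ E_m(T)\ \le\ 78\,\frac{\rho_m}{T^2}.$$
Moreover, every $K$-maneuver with $|S|\le m$ has $E\ge2^{-13}\kappa^{-2}\rho_m/T^2$.

*Proof:* By Theorem 2, it suffices to show that $\inf_{|S|\le m}T^2\Phi(S)$ lies between $\rho_m/4$ and $6.5\rho_m$.

*Lower bound.* The $j$th term of $\Phi$ is at least $\int_{L_j}^{L_{j+1}}x^{-3}dx$. Therefore
$$\Phi\ge\int_T^{T+N}x^{-3}dx\ge\frac{3}{8T^2},$$
which settles $m=\infty$. Let $m$ be finite, and put $\theta=4\Phi$ and $\lambda_j=\theta L_j^2$. Then $\theta\ge\Phi+T^{-2}$ and $\lambda_1\ge1$.

If $n_j<L_j^2$, then $n_j\le\Phi L_j^3$. Hence $L_{j+1}\le\theta L_j^3$, that is,
$$\lambda_{j+1}\le\lambda_j^3 .$$
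If every block has $n_j<L_j^2$, iterating at most $m$ times gives
$$\lambda_1(1+N/T)^2\le\lambda_1^{3^m}.$$
Otherwise, let $q\le m$ be the first index with $n_q\ge L_q^2$. Then $1/L_q\le\theta$, and so
$$\frac{T^2}{\lambda_1}=\frac1\theta\le\lambda_q\le\lambda_1^{3^{m-1}}.$$
In both cases $4T^2\Phi=\lambda_1\ge\rho_m$.

*Upper bound.* We have $\sum_{k\ge0}(T+k)^{-3}\le1.5/T^2$, which settles $m=\infty$. For finite $m$, write $\rho=\rho_m$. Starting from $L_1=T$, define
$$n_j=\big\lceil2^{2-j}\rho\,T^{-2}L_j^3\big\rceil,\qquad L_{j+1}=L_j+n_j\qquad(1\le j\le m).$$
Let $S$ consist of those indices $L_j-T+1$, $j\le m$, that do not exceed $N$. These planned block sizes satisfy
$$\sum_{j\le m}\frac{n_j}{L_j^3}\le\frac{4\rho}{T^2}+\sum_{k\ge0}(T+k)^{-3}\le\frac{5.5\rho}{T^2}.$$
Only block $m$, if it is present, can be longer than planned.

The numbers $\mu_j=2^{1-j}\rho L_j^2/T^2$ satisfy $\mu_1=\rho$ and $\mu_{j+1}\ge\mu_j^3$. Hence $L_j^2\ge T^2\rho^{3^{j-1}-1}$. If $\rho$ equals the first entry in its definition, this gives $1/L_m\le\rho/T^2$, which bounds the contribution of block $m$ whatever its length. If $\rho$ equals the second entry, it gives $L_{m+1}\ge T+N$, so block $m$ is no longer than planned. In both cases $\Phi\le6.5\rho/T^2$. $\blacksquare$

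### D. Sharp Constants

From now on $N=\infty$. For real numbers $T=L_1\le\dots\le L_m$, define
$$f(L_1,\dots,L_m)=12\sum_{j=1}^{m-1}\frac{L_{j+1}-L_j}{L_j^3}+\frac1{L_m}.$$
Let $F_m(T)$ be the infimum of $f$, and set $F_\infty(T)=6/T^2$. Direct integration gives
$$f-\frac6{T^2}=12\sum_{j<m}\int_{L_j}^{L_{j+1}}\big(L_j^{-3}-x^{-3}\big)\,dx+\Big(\frac1{L_m}-\frac6{L_m^2}\Big). \tag{11}$$
For $T\ge6$, every term on the right is nonnegative. Since entries may be repeated, we then have $1/T=F_1\ge F_2\ge\dots\ge F_\infty$.

**Theorem 4:** For $N=\infty$, the ratio $E_m(T)/F_m(T)$ tends to 1 as $T\to\infty$, uniformly in $1\le m\le\infty$.

*Proof:* *Lower bound.* Fix $\varepsilon\in(0,1)$. All thresholds on $T$ below depend only on $\varepsilon$. Consider an admissible maneuver with $|S|\le m$. We may assume $E\le1/T$, since otherwise $E\ge F_m$.

The function $\frac12-s$ has squared norm $\frac1{12}$ on $[0,1]$. Cutting it off smoothly just outside that interval gives a test function with $\|\psi\|^{-2}>12(1-\varepsilon)$. Lemma 3(ii) applies because $y_k\le1$. Hence there is $\eta=\eta(\varepsilon)>0$ such that, for large $T$,
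$$B_j\ge(1-\varepsilon)\frac{12n}{L_j^3}\qquad\text{for all integers }1\le n\le\min\{n_j,\eta L_j^2\}. \tag{12}$$

Next consider an infinite block $j$. By Lemma 3(i), some $\tau\in[T,T+\varepsilon\Lambda_j]$ has $z_{k_j}(\tau)\ge1-\sqrt{E/\varepsilon}$. Also $z_{k_j}(-k_j)=0$. Lemma 1 and the Cauchy–Schwarz inequality give, for large $T$,
$$B_j=\|\dot w_{k_j}\|^2\ge\|\dot z_{k_j}\|^2\ge\frac{(1-\sqrt{E/\varepsilon})^2}{(1+\varepsilon)\Lambda_j}\ge\frac{1-\varepsilon}{L_j}. \tag{13}$$

Call block $j$ *long* if $n_j>\eta L_j^2$. We distinguish three cases.

*Case 1: no block is long.* Then $S$ is infinite and $m=\infty$. By (12),
$$E\ge12(1-\varepsilon)\int_T^\infty x^{-3}dx=(1-\varepsilon)F_\infty .$$

*Case 2: the first long block $q$ is infinite.* Then $q\le m$. By (12) and (13),
$$E\ge(1-\varepsilon)f(L_1,\dots,L_q)\ge(1-\varepsilon)F_m .$$

*Case 3: the first long block $q$ is finite.* Then $q+1\le m$. For large $T$, (12) with $n=\lfloor\eta L_q^2\rfloor$ gives $B_q\ge13L_q^{-3/2}$. Therefore
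$$E\ge(1-\varepsilon)f(L_1,\dots,L_q,L_q^{3/2})\ge(1-\varepsilon)F_m .$$

*Upper bound.* Theorem 1 and (6) cover $m=1$ and $m=\infty$. Let $2\le m<\infty$ and $T\ge12$, and take any real sequence $T=L_1\le\dots\le L_m$.

For $j\le m-1$, put $L_j'=T+\lfloor L_j-T\rfloor$. Let vehicle $L_j'-T+1$ cooperate with $w=p_{L_j'}$, ignoring repetitions. These vehicles satisfy (a) by Lemma 2. Put
$$M=L'_{m-1},\qquad n=\big\lceil\sqrt{M^3/12}\,\big\rceil\ge T .$$
Add one more cooperating vehicle $n$ places behind the last one, with $w(t)=\min\{t/n,1\}$ for $t\ge0$. Its predecessor has lag
$$(h^{*n}*p_M)(t)\le\int_0^th^{*n}=\Pr\{\mathrm{Poisson}(t)\ge n\}\le\min\{t/n,1\},$$
by Markov's inequality. So this vehicle satisfies (a) as well. By Lemma 1,
$$E\le12\sum_{j\le m-2}\frac{L'_{j+1}-L'_j}{(L'_j)^3}+\Big(\frac{12n}{M^3}+\frac1n\Big). \tag{14}$$

We compare (14) with $f$. Replacing each denominator $(L_j')^3$ in the sum by $L_j^3$ loses a factor of at most $(1+1/T)^3$. The weights $L_j^{-3}$ are nonincreasing, $L_1'=L_1$, and $L_j'\le L_j$. Summation by parts therefore shows that removing the primes from the numerators cannot decrease the sum.

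The bracket in (14) is at most $4\sqrt3\,M^{-3/2}+12M^{-3}$. By the arithmetic–geometric mean inequality, the last two terms of $f$ add up to at least $4\sqrt3\,L_{m-1}^{-3/2}-12L_{m-1}^{-2}$. Thus $E\le(1+O(T^{-1/2}))f$, with an absolute implied constant. $\blacksquare$

**Theorem 5:** Let $N=\infty$ and $T\to\infty$.

*(i)* For fixed finite $m$, we have $E_m(T)\sim c_mT^{-\gamma_m}$, where
$$c_m=W\left(\frac{12^{W-1}}{\prod_{i=0}^{m-2}3^{\,i3^i}}\right)^{1/W},\qquad W=\frac{3^{m-1}+1}2 .$$
In particular, $c_1=1$, $c_2=4\sqrt3$ and $c_3=5\cdot768^{1/5}$.

*(ii)* We have $E_\infty(T)\sim6/T^2$. For finite $m=m(T)$, the relation $E_m(T)\sim6/T^2$ holds if and only if $m-\log_3\ln T\to+\infty$.

*(iii)* Uniformly in $R$, every admissible maneuver with $S\subseteq\{1,\dots,R\}$ has $E\ge(1-o(1))/(T+R)$.

*Proof:* *(i)* Put $t_j=12L_{j+1}/L_j^3$ and $b_j=3^{m-1-j}$ for $j<m$. Put $t_m=1/L_m$ and $b_m=1$. Then
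$$f=\sum_jt_j+O(T^{-2}),\qquad\sum_jb_j=W,\qquad\prod_jt_j^{b_j}=12^{W-1}T^{-3^{m-1}}.$$
The weighted arithmetic–geometric mean inequality gives $\sum_jt_j\ge c_mT^{-\gamma_m}$, with equality when
$$t_j=\frac{b_j}{W}\,c_mT^{-\gamma_m}\qquad(1\le j\le m).$$
The first $m-1$ of these equations determine $L_2,\dots,L_m$, and the last follows from the product identity. For large $T$ the resulting sequence is increasing, by induction, because $L_{j+1}/L_j=t_jL_j^2/12$ and $\gamma_m<2$. Thus $F_m\sim c_mT^{-\gamma_m}$, and Theorem 4 applies.

*(ii)* The first statement is the case $m=\infty$ of Theorem 4. By Theorems 3 and 4, there are absolute constants $c,C'>0$ such that
$$c\,\rho_m(T)\le T^2F_m(T)\le C'\rho_m(T) \tag{15}$$
for all large $T$ and all $m$.

Suppose that $m-\log_3\ln T\to\infty$. Fix $A>1$ and an integer $r\ge1$. Space $L_1,\dots,L_{r+1}$ equally from $T$ to $AT$, and continue with a nearly optimal sequence for $F_{m-r}(AT)$. Since $\rho_{m-r}(AT)\to1$, (15) gives
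$$\limsup T^2F_m\le\Sigma_r+C'/A^2,$$
where $\Sigma_r$ is the left Riemann sum of $\int_1^A12x^{-3}dx$ with $r$ intervals. Letting $r\to\infty$ and then $A\to\infty$ gives $\limsup T^2F_m\le6$. The reverse inequality follows from (11).

Conversely, suppose that $T^2F_m\to6$ along a sequence on which $3^m\le b\ln T$ for a constant $b$. By (15), $m\to\infty$. Choose sequences with $T^2f\to6$. Every term on the right of (11) is then $o(T^{-2})$. By induction, $L_{r+1}/T\to1$ for each fixed $r$. Since $f\ge F_{m-r}(L_{r+1})$, (15) yields
$$6\ge c\,\liminf\rho_{m-r}(T)\ge c\exp(3^{r+1}/b).$$
This is false for large $r$.

*(iii)* We may assume $E\le1/T$. The last block is infinite and has $L_j\le T+R$, so (13) applies. $\blacksquare$

Parts (ii) and (iii) show that location matters far more than number. Reaching energy of order $T^{-2}$ with consecutive vehicles takes order $T^2$ of them, whereas about $\log_3\ln T$ well-placed vehicles suffice.

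## IV. Numerical Results

Table I evaluates the nonasymptotic formulas above; no simulation is involved. We use the values $\phi=1.8$ s, $V=33$ m/s, $v_{\min}=1$ m/s, $u_{\max}=3.3$ m/s² and $u_{\min}=-7$ m/s² from [1], and we choose $\delta=5$ m. Condition (2) then holds in every column. The first row is the cost $3/T^3$ that the control of [1] assigns to moving one vehicle back by $D$.

**Table I. Normalized energy, in units of $10^{-3}$**

| | $T=10$ ($t_f=18$ s) | $T=15$ ($t_f=27$ s) | $T=30$ ($t_f=54$ s) |
|---|---|---|---|
| First follower only, up to $t_f$, as in [1] | 3.00 | 0.89 | 0.11 |
| $m=1$, $N=20$, lower bound | 20.3 | 8.2 | 1.4 |
| $m=1$, $N=\infty$, optimum | 100 | 66.7 | 33.3 |
| $m=\infty$, $N=\infty$, upper bound (6) | 66.5 | 28.6 | 6.9 |

For a 27 s maneuver with $m=1$, a platoon of 20 vehicles must spend more than nine times the energy in the first row, whichever admissible control is used. In an infinite platoon, full cooperation saves at least 33%, 57% and 79% in the three columns, relative to the best three-vehicle maneuver.

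The intermediate exponents describe long maneuvers in long platoons. For instance, the asymptotic expression $4\sqrt3\,T^{-3/2}$ for $m=2$ falls below $1/T$ only when $T>48$.

## V. Conclusion and Future Work

For a saturated lane that must close up again, we have determined how far the cooperative lane change of [1] can be improved by recruiting more vehicles. With an infinite platoon of exact followers, three-vehicle cooperation costs $1/T$ and unrestricted cooperation costs asymptotically $6/T^2$. Each additional well-placed vehicle divides the distance from $1/\gamma_m$ to $1/2$ by three. Allowing overshoot, or other followers with bounded gain (3), cannot improve these exponents.

The sharp constants without the closing-up condition remain open. We have also not treated lanes with spare distance between vehicles, or several lane changes whose braking waves overlap.
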